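# Rescaling and Topology in Score-Based Graph Generation: Step Complexity via Weak Coloring Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Wu (2025) bound the error of score-based graph generative models (SGGMs). They conclude that regular graphs are easier than graphs with hubs, and that normalizing the features helps. We test these conclusions with lower bounds. We study their exponential integrator, with exact scores, on well-conditioned Markov random fields, and count the steps needed to make every node accurate. Without rescaling, we determine this number on every graph up to logarithmic factors. With the best nodewise rescaling, we show that it lies between $\sqrt{\mathcal W}$ and $\mathcal W$, where $\mathcal W$ is a discounted weak coloring number of the graph. In particular, polylogarithmically many steps suffice on every planar or minor-free graph, whatever its degrees. Random regular graphs need polynomially many steps under every rescaling once the condition number is large enough, and we find the exact exponent. For joint generation of $N$ nodes with $F\le N$ features and conditionally independent edge weights, normalized features need about $N$ steps. Enlarged features need about $\sqrt{NF}$, and no rescaling does better.

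## 1. Introduction

Many data sets consist of a graph together with features on its nodes. **Score-based graph generative models (SGGMs)** generate such data by adding noise to features and edge weights and then simulating the reverse stochastic differential equation (SDE) [1, 2]. Each simulation step costs one evaluation of a score network, so it matters which properties of the graph determine the number of steps.

Su and Wu [3] give non-asymptotic bounds for these models. For features on a fixed graph, their discretization error grows with the norm of the adjacency matrix. For joint generation, they bound the error of the $NF$ features separately from that of the $N^2$ edge weights. They conclude that uniform degrees and feature normalization are favorable.

**Gap in Existing Research.** These conclusions compare upper bounds. The joint KL error cannot confirm them, because for Lipschitz scores its worst-case rate depends on the dimension and not on the graph [4]. Topology can still matter for the accuracy of individual nodes. We know of no sharp bound on that accuracy for diffusion samplers, and of no analysis of how rescaling changes it.

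**Problem Studied and Challenges.** We ask how many steps make every node accurate when each coordinate may first be multiplied by a constant of our choice. *First*, discretization bias arises at every node and travels along edges, and a path-space KL bound cannot tell where it ends up. *Second*, rescaling makes the target very badly conditioned. *Finally*, a lower bound must defeat all rescalings.

**Our Contributions and Results.** We prove an upper bound (Theorem 4.1), a lower bound (Theorem 4.2), and a characterization of the best rescaling (Theorem 4.3).

1. **Topology.** After rescaling, the relevant parameter is a weak coloring number. A star needs $\sqrt N$ steps without rescaling and polylogarithmically many with it.
2. **Regular graphs.** On random regular graphs, no rescaling improves the polynomial exponent. For large condition numbers they are harder than every tree, including power-law trees.
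3. **Normalization.** In joint generation, putting features on the same scale as edge weights can cost a factor $\sqrt{N/F}$ in steps.

## 2. Related Work

**Graph Generation Methods.** Generating some coordinates before others is an established idea. MiDi uses different noise schedules for different parts of a molecule [5], PARD generates graphs block by block [6], and wavelet models generate images scale by scale [7]. Scaling the input is known to shift the noise schedule [8]. We determine what such shifts can achieve on a given dependency graph.

**Convergence Analysis of Samplers.** Jiao, Zhou and Li [4] show that DDPM needs $\widetilde\Theta(\sqrt N/\varepsilon)$ steps for the joint law of $N$ coordinates with Lipschitz scores. The closest work on marginals concerns Langevin algorithms. Chen, Cheng, Niles-Weed and Weare [9] discovered that marginal bias can be nearly dimension-free, and gave a dense example where it is not. Lacker and Zhou [10] strengthened these bounds. For general non-Gaussian targets, these results require slow neighborhood growth or weak interactions, which excludes general trees and planar graphs. Locality has also been used to compare marginals and to approximate scores [11, 12].

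**Tools.** We use the Helffer–Sjöstrand covariance representation [13], Combes–Thomas weights [14], and weak error analysis in the style of Talay and Tubaro [15]. The rate $q$ below is the Demko–Moss–Smith decay rate for inverses of band matrices [16]. Weak coloring numbers are due to Kierstead and Yang [17].

## 3. Preliminaries and Problem Formulation

**Notation.** Fix $\kappa>1$ and put
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Constants $c,C$, and those in $\lesssim$, depend only on $\kappa$. Tildes hide powers of $\log(N/\varepsilon)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. The $j$-th basis vector is $\mathbf 1_j$, and $\operatorname{sym}\Xi=(\Xi+\Xi^\top)/2$.

### 3.1 SGGMs with Rescaling

Let $G$ be a graph with $N\ge3$ nodes and at least one edge. Each node carries one real coordinate.

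**Assumption 3.1.** The data $X$ have mean zero and a smooth density proportional to $e^{-V}$, with $I\preceq\nabla^2V\preceq\kappa I$. Moreover, $\partial_i\partial_jV=0$ whenever $i\ne j$ are not adjacent in $G$.

**Forward Process.** A *rescaling* is a matrix $R=\operatorname{diag}(R_j)$ with all $R_j\ge1$. It may depend on $G$ and $\kappa$. The Ornstein–Uhlenbeck process started from $RX$ has marginals
$$Y_t=\alpha_tRX+\sigma_t\xi,\qquad \alpha_t=e^{-t/2},\quad \sigma_t^2=1-e^{-t},\quad \xi\sim\mathcal N(0,I).$$
Let $s_t$ be the score of $Y_t$. It is $\kappa$-Lipschitz for every $R$, by (2) below.

**Sampling Process.** Given $h\le1$, let $T$ be the smallest multiple of $h$ with $T\ge2\log(NR_{\max}/h)$. The exponential integrator starts from $Z_T\sim\mathcal N(0,I)$ and takes $T/h$ steps
$$Z_{t-h}=e^{h/2}Z_t+2(e^{h/2}-1)s_t(Z_t)+\sqrt{e^h-1}\,\xi_t ,$$
with independent standard Gaussians $\xi_t$. It outputs $\widehat X=R^{-1}Z_0$.

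Let $\mathrm{Err}_v(R,h)$ be the supremum, over targets satisfying Assumption 3.1, of the Wasserstein-1 distance between $X_v$ and $\widehat X_v$. Define
$$M_R(G,\varepsilon)=\inf\Big\{T/h:\ \max_v\mathrm{Err}_v(R,h')\le\varepsilon\text{ for all }h'\le h\Big\},\qquad M_*=\inf_RM_R .$$
Thus $M_I$ is the step complexity without rescaling, and $M_*$ is the step complexity with the best rescaling.

### 3.2 Graph Generation Paradigms

**Feature generation with fixed structure.** Here $G$ is the given graph.

**Joint generation.** For $N$ nodes with $F$ features each, let $G^{\rm joint}$ consist of a clique on the $NF$ feature coordinates and one vertex for each weight $A_{ij}$, adjacent to the features of $i$ and $j$. This describes edge weights that are independent given the features, each depending only on its two endpoints.

### 3.3 Graph Parameters

Give node $j$ the *level* $\ell_j=\lfloor\log R_j^2\rfloor$. Let $d_k$ be the distance in the subgraph induced by the levels at most $k$, with value $\infty$ when that subgraph has no connecting path. Put
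$$\mathcal C_R(v)=\max_k\sum_{j:\,\ell_j=k}q^{2d_k(v,j)},\qquad \mathcal C(G)=\max_v\mathcal C_I(v)=\max_v\sum_jq^{2\operatorname{dist}(v,j)}.$$

For a linear order $\prec$ of the nodes, let $w_\prec(v,j)$ be the length of a shortest $v$–$j$ path on which $j$ is the largest node, or $\infty$ if there is none. The weak $r$-coloring number is $\min_\prec\max_v\#\{j:w_\prec(v,j)\le r\}$. Its discounted version is
$$\mathcal W(G)=\min_\prec\max_v\sum_jq^{2w_\prec(v,j)} .$$

## 4. Main Results

### 4.1 Convergence Results

**Theorem 4.1 (Upper Bound for Separated Scales).** Suppose every $R_j$ is a nonnegative integer power of $N^4$, and $h\le c/\log^2N$. Then every node $v$ satisfies
$$\mathrm{Err}_v(R,h)\lesssim hT\sqrt{\mathcal C_R(v)\log N}.$$

**Theorem 4.2 (Lower Bound for Arbitrary Scales).** Let $R$ be any rescaling. Suppose that $n\ge1$ nodes $j$ of level $k$ have $d_k(v,j)=r\ge1$. There is a target satisfying Assumption 3.1 such that, for all $h\le cr^{-8}$,
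$$|\mathbb E\widehat X_v-\mathbb EX_v|\gtrsim r^{-6}\,h\,q^r\sqrt n .$$

**Theorem 4.3 (Step Complexity).** For every $G$ and $\varepsilon\in(0,1)$:

- Without rescaling,
$$M_I(G,\varepsilon)=\widetilde\Theta\big(\sqrt{\mathcal C(G)}/\varepsilon\big).$$
- With the best rescaling,
$$\widetilde\Omega\big(\sqrt{\mathcal W(G)}/\varepsilon\big)\le M_*(G,\varepsilon)\le\widetilde O\big(\min\{\mathcal W(G),\sqrt{\mathcal C(G)}\}/\varepsilon\big).$$

The proofs are in Appendix B.

### 4.2 Discussion and Insights

**Source of Error.** Node $j$ is generated near time $\log R_j^2$, and it creates a bias of order $h$ at that time. Nodes of much larger scale are already fixed by then and block this bias. The other nodes transmit it, at a cost of a factor $q$ per edge. So $j$ affects $v$ only along paths on which $j$ has the largest scale. These are the paths counted by weak coloring numbers.

**Connection with Graph Data.** The two bounds on $M_*$ are polynomially related, which gives an exact dichotomy.

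**Remark 4.4.** Fix $\kappa$ and $\varepsilon$. A family of graphs can be generated in polylogarithmically many steps after rescaling if and only if $\mathcal W$ is polylogarithmic on that family. The same equivalence holds with $N^{o(1)}$, even if the rescaling is allowed arbitrarily many different scales.

## 5. Case Study

We now apply the bounds to graph models of the kinds compared in [3].

**Corollary 5.1.** For fixed $\kappa$ and $\varepsilon$, the step complexities are as follows, up to logarithmic factors.

| Dependency graph | No rescaling | Best rescaling |
|---|---|---|
| Star | $\sqrt N$ | $1$ |
| Excludes a fixed minor, maximum degree $\Delta$ | at least $\sqrt\Delta$ | $1$ |
| Treewidth $w$, maximum degree $\Delta$ | at least $\sqrt\Delta$ | at most $\sqrt w$ |
| Random $\Delta$-regular, $\Delta\ge3$ fixed | $N^{\nu+o(1)}$ | $N^{\nu+o(1)}$ |
| $G^{\rm joint}$ | $\sqrt{N^2+NF}$ | $\sqrt{NF}$ |

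The fourth row holds with probability $1-o(1)$, with
$$\nu=\max\Big\{0,\ \frac12-\frac{\log(1/q)}{\log(\Delta-1)}\Big\}.$$

Hubs are therefore costly without rescaling, as [3] suggests. On planar graphs this cost can be removed. On random cubic graphs, $\nu>0$ once $\kappa>17+12\sqrt2$, and $\nu\to1/2$ as $\kappa\to\infty$.

**Corollary 5.2.** On $G^{\rm joint}$ with $R=I$ and $h\le c$, some target has feature marginals satisfying
$$\mathrm{KL}(\text{true features}\,\|\,\text{generated features})\gtrsim N^2h^2 .$$

With exact scores, the feature bound in [3, Theorem 4.3] is $O(NFhT)$. For $F=1$ and $h=N^{-1/2}$, this is $O(\sqrt N\log N)$, while Corollary 5.2 gives $\Omega(N)$. That bound therefore cannot follow from the Lipschitz and moment assumptions alone. Su and Wu also assume that the score is a function of the product $A_tX_t$, which we do not assume.

## 6. Concluding Discussions

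Without rescaling, a node's error is governed by all nodes near it. With rescaling, it is governed by the nodes it can reach without passing through a larger scale. This makes minor-free graphs easy and leaves random regular graphs as hard as before.

**Future Works.** The gap between $\sqrt{\mathcal W}$ and $\mathcal W$ remains open for general graphs. Our results concern exact scores and the exponential integrator with uniform steps, so they do not limit other samplers. We also do not address the cost of learning scores for data whose scales span a range $N^{O(\log N)}$.

## Appendix A. Useful Lemmas

We often omit the index $t$. Put $\gamma=\alpha^2/\sigma^2$ and $\Gamma=\gamma R^2$, so that $\sigma^{-2}=1+\gamma$ and $\Gamma\succeq\gamma I$. The law of $X$ given $Y_t=y$ is
$$\pi(dx)\propto\exp\big(-V(x)-\tfrac12x^\top\Gamma x+\sigma^{-1}\langle\Gamma^{1/2}y,x\rangle\big)\,dx .$$
Let $m$ be its mean and $\Sigma$ its covariance. The Brascamp–Lieb and Cramér–Rao inequalities give
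$$\operatorname{Var}_\pi g\le\pi\big(|(I+\Gamma)^{-1/2}\nabla g|^2\big),\qquad(\kappa I+\Gamma)^{-1}\preceq\Sigma\preceq(I+\Gamma)^{-1}.\tag{1}$$
The score is $s=\sigma^{-1}\Gamma^{1/2}m-y/\sigma^2$. Hence $H=-\nabla s$ satisfies
$$H=\sigma^{-2}(I-\Gamma^{1/2}\Sigma\Gamma^{1/2}),\qquad \sigma^{-2}(I+\Gamma)^{-1}\preceq H\preceq\kappa\sigma^{-2}(\kappa I+\Gamma)^{-1}\preceq\kappa I.\tag{2}$$
Integration by parts gives $I=\operatorname{Cov}_\pi(\nabla V,X)+\Gamma\Sigma$, and therefore
$$H=\sigma^{-2}\Gamma^{-1/2}\operatorname{Cov}_\pi(\nabla V,X)\,\Gamma^{1/2}.\tag{3}$$

**Lemma A.1.** Let $I\preceq\Xi\preceq\kappa I$. Let $b_j$ be integers such that $\Xi_{ij}=0$ whenever $|b_i-b_j|>1$. For $\delta\in(0,1]$, put $D=\operatorname{diag}(q^{(1-\delta)b_j})$. Then $\operatorname{sym}(D\Xi D^{-1})\succeq\delta I$ and $\|D\Xi D^{-1}\|\le3\kappa/q$.

*Proof.* Split $\Xi=\Xi_0+\Xi_++\Xi_-$ according to the value of $b_i-b_j$. Each part has norm at most $\kappa$, which gives the norm bound.

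The matrix $\Xi'=\Xi_0-\Xi_+-\Xi_-$ is the conjugate of $\Xi$ by $\operatorname{diag}((-1)^{b_j})$. With $z=\cosh((1-\delta)\log q)$,
$$\operatorname{sym}(D\Xi D^{-1})=\tfrac{z+1}2\,\Xi-\tfrac{z-1}2\,\Xi'\succeq\big(\tfrac{\kappa+1}2-z\tfrac{\kappa-1}2\big)I .$$
The last coefficient is concave in $\delta$. It equals $0$ at $\delta=0$ and $1$ at $\delta=1$, so it is at least $\delta$. ∎

**Lemma A.2.** For Lipschitz $f$ there is a vector field $\psi$ with $\operatorname{Cov}_\pi(f,g)=\pi\langle\psi,\nabla g\rangle$ for all $g\in H^1(\pi)$. If positive diagonal matrices $D,\Theta$ satisfy $\operatorname{sym}(D(\nabla^2V+\Gamma)D^{-1})\succeq\Theta$ everywhere, then
$$\|\Theta^{1/2}D^{-1}\psi\|_{L^2(\pi)}\le\|\Theta^{-1/2}D^{-1}\nabla f\|_{L^2(\pi)} .$$

*Proof.* The Helffer–Sjöstrand representation [13] gives the covariance identity with $\psi$ solving $(\mathcal L+\nabla^2V+\Gamma)\psi=\nabla f$. Here $\mathcal L=\nabla^*\nabla$ is nonnegative on $L^2(\pi)$ and acts on each component separately. Pair this equation with $D^{-2}\psi$, drop the nonnegative term containing $\mathcal L$, and apply Cauchy–Schwarz. ∎

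We next interpolate the sampler. Let $t^+$ be the first grid time at or above $t$, and let $\tau=t^+-t$. Differentials and dots refer to reverse time. The sampler has the law, at grid times, of
$$dZ=(Z/2+S+\zeta)\,d\tau+dB,\qquad S_t=s_t(Z_t),\quad\zeta_t=S_{t^+}-S_t ,$$
where $B$ is Brownian motion. Put $\bar\zeta_t=\mathbb E[\zeta_t\mid Z_{t^+}]$. Coupling $Z_T=\xi$ and using $\alpha_TR_{\max}\le h/N$ gives
$$\|Z_T-Y_T\|_2\lesssim h.\tag{4}$$

**Lemma A.3.** Let $f$ be 1-Lipschitz and $u_t(y)=\pi(f)$. Then $u_t$ is 1-Lipschitz, and
$$\mathbb Ef(\widehat X)-\mathbb Ef(X)=\mathbb E[u_T(Z_T)-u_T(Y_T)]+\int_0^T\mathbb E\langle\nabla u_t(Z_t),\zeta_t\rangle\,dt.\tag{5}$$
Moreover, there is a random average $\bar H$ of values of $H_t$ such that every $U$ with bounded first and second derivatives satisfies
$$\mathbb E\langle\nabla U(Z_t),\zeta_t\rangle=\mathbb E\langle\nabla U(Z_t),\bar\zeta_t\rangle+(e^\tau-1)\,\mathbb E\langle\nabla^2U(Z_t),\bar H\rangle.\tag{6}$$

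*Proof.* The gradient $\nabla u_t=\sigma^{-1}\operatorname{Cov}_\pi(\Gamma^{1/2}X,f)$ has norm at most $1$ by (1). The function $u$ solves the backward equation of the exact reverse SDE, which has $\zeta=0$. Also $u_t(y)\to f(R^{-1}y)$ as $t\to0$. Itô's formula gives (5).

Given $Z_{t^+}$, the vector $Z_t$ is Gaussian with covariance $(e^\tau-1)I$. For such a vector,
$$\operatorname{Cov}(g_1(Z),g_2(Z))=(e^\tau-1)\int_0^1\mathbb E\langle\nabla g_1(Z),\nabla g_2(Z^\theta)\rangle\,d\theta,$$
where $Z^\theta$ is a $\theta$-correlated copy of $Z$. Apply this to $\partial_iU$ and $\zeta_i$ and sum over $i$. The Jacobian of $\zeta_t$ in $Z_t$ is $H_t$, which gives (6). ∎

**Lemma A.4.** The score along the sampler satisfies
$$dS=-(S/2+H\zeta)\,d\tau-H\,dB.\tag{7}$$
Let $a$ be a positive diagonal matrix. Suppose $\|aH_t(y)a^{-1}\|\le L$ for all $y$ and all $t\in[t_0,T]$, where $L\ge1$ and $hL^2\le c$. Then on this interval,
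$$\|aS\|_2\lesssim\|a\|_F,\qquad\|a\zeta\|_2\lesssim\sqrt h\,\|a\|_F,\qquad\|a(\bar\zeta-\tau S/2)\|_2\lesssim Lh^{3/2}\|a\|_F .$$

*Proof.* The Fokker–Planck equation gives $\partial_ts=\frac12s+\frac12\Delta s+\nabla s\,(y/2+s)$. Itô's formula then gives (7).

The $j$-th coordinate of $s_T(Y_T)$ has second moment $\mathbb EH_{jj}\le\kappa$. So (4) gives $\|aS_T\|_2\lesssim\|a\|_F$. Let $S^*$ and $\zeta^*$ be the suprema of $\|aS\|_2$ and $\|a\zeta\|_2$ over the interval. They are finite because the scores have linear growth.

We have $\|aH\|_F\le\kappa\|a\|_F$. Solving (7) from time $T$, and integrating it over one step, gives
$$S^*\le C\|a\|_F+2L\zeta^*,\qquad\zeta^*\le h(S^*/2+L\zeta^*)+\kappa\sqrt h\,\|a\|_F .$$
These imply the first two bounds. Finally, $\bar\zeta$ is the conditional expectation of $\int(S/2+H\zeta)$ over the current step. It therefore differs from $\tau S_t/2$ by $O(hL\zeta^*)$ in the weighted norm. ∎

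## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 4.1

Renumber the levels so that level $k$ has scale $N^{4k}$. We assume that $N$ is large in terms of $\kappa$. For bounded $N$, Step 3 below applies directly with $a=D=I$ and $\delta=1$.

Say that $t$ is in *phase* $k$ if $k$ is the least nonnegative integer with $\gamma_tN^{8k}\ge N^{-4}$. In phase $k$:

- Nodes of lower level are *silent*. They have $\Gamma_j<N^{-4}$, and $\sigma^{-2}\le2$ if there are any.
- Nodes of higher level are *pinned*. They have $\Gamma_j\ge\max(N^4,\gamma N^8)$, so $\sigma^2\Gamma_j\ge N^4/2$.

**Step 1: weights.** Fix $v$ and $k$. Let $r_N=\lceil\log N/\log(1/q)\rceil$ and $\delta=1/r_N$. Define diagonal matrices $D$ and $a$ by
$$D_j=q^{(1-\delta)\min\{d_k(v,j),\,r_N\}},\qquad a_j=\begin{cases}D_j&\text{if $j$ has level }k,\\1/N&\text{otherwise.}\end{cases}$$
All entries lie in $[1/N,1]$, and $D_j\asymp1/N$ on pinned nodes. Also $\|a\|_F^2\lesssim\mathcal C_R(v)$, since $\mathcal C_R(v)\ge1$.

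Consider $\operatorname{sym}(D\nabla^2VD^{-1})$. Its unpinned block is at least $\delta I$ by Lemma A.1. Its pinned block is at least $I$, and its cross block has norm at most $\kappa N$. We use
$$2\kappa N|x||x'|\le\tfrac\delta2|x|^2+2\kappa^2N^2\delta^{-1}|x'|^2$$
and absorb the last term into $\Gamma_j\ge N^4$ on the pinned nodes. Thus Lemma A.2 applies in phase $k$ with $\Theta=(\delta I+\Gamma)/2$. Note that $\Theta\succeq\delta I/(2\sigma^2)$.

Let $f$ be a 1-Lipschitz function of $x_v$. Then $|\Theta^{-1/2}D^{-1}\nabla f|\lesssim\sigma/\sqrt\delta$, whether $v$ is unpinned ($D_v=1$) or pinned. On each of the three kinds of nodes, $a_j^{-1}\Gamma_j^{1/2}\lesssim\Theta_j^{1/2}D_j^{-1}$. Hence the field $\psi$ of $f$ satisfies, for every $y$,
$$\|a^{-1}\Gamma^{1/2}\psi\|_{L^2(\pi)}\lesssim\sigma/\sqrt\delta.\tag{8}$$

**Step 2: $\|aHa^{-1}\|\lesssim1/\delta$ in every phase $k'\ge k$.** The matrix $a$ is constant off level $k$, so that block has norm at most $\kappa$. Conjugation by $a$ enlarges any other block by at most a factor $N$.

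Suppose $k'>k$. Then level $k$ is silent. By (1) and (2), its rows in $H-\sigma^{-2}I$ form a block of norm at most $2N^{-2}$. This proves the claim.

Suppose $k'=k$. The block between level $k$ and the silent nodes is $O(N^{-2})$ for the same reason. The pinned block of $H$ is $O(N^{-4})$ by (2). Since $0\preceq H\preceq\kappa I$, the block between level $k$ and the pinned nodes is $O(N^{-2})$.

It remains to treat the level-$k$ block, on which $\Gamma$ is scalar. For unit vectors $x,x'$ supported there, (3) gives
$$x^\top aHa^{-1}x'=\sigma^{-2}\operatorname{Cov}_\pi\big(\langle Dx,\nabla V\rangle,\ \langle D^{-1}x',X\rangle\big).$$
The vector $D^{-1}\nabla^2V\,Dx$ has unpinned part $O(1)$ by Lemma A.1, and pinned part $O(N)$. Its image under $\Theta^{-1/2}$ therefore has norm $O(\sigma/\sqrt\delta)$, as does $\Theta^{-1/2}x'$. Lemma A.2 bounds the covariance by $C\sigma^2/\delta$.

**Step 3: integration.** Lemma A.4 with $L\asymp1/\delta$ gives $\|a\bar\zeta\|_2\lesssim h\|a\|_F$ in phase $k$. Differentiating $u=\pi(f)$ and using the covariance identity gives, for symmetric $\Xi$,
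$$\nabla u=\sigma^{-1}\pi(\Gamma^{1/2}\psi),\qquad\langle\nabla^2u,\Xi\rangle=2\sigma^{-2}\,\pi\big\langle\Gamma^{1/2}\psi,\ \Xi\,\Gamma^{1/2}(X-m)\big\rangle .$$
By (1), $\|a\Xi\Gamma^{1/2}(X-m)\|_{L^2(\pi)}\le\|a\|_F\|\Xi\|$. So (6) and (8) give
$$|\mathbb E\langle\nabla u_t(Z_t),\zeta_t\rangle|\lesssim h\,\sigma_t^{-1}\sqrt{\mathcal C_R(v)/\delta}$$
in every phase. Since $\int_0^T\sigma_t^{-1}dt\lesssim T$, the theorem follows from (4) and (5). ∎

### B.2 Proof of Theorem 4.2

The example is a Gaussian field on a tree with a weak nonlinearity at the leaves. The nonlinearity converts the sampler's variance error into a mean error, and the tree carries these errors to the root with a common sign.

Put $\lambda=c_1r^{-4}$ with $c_1$ small, and assume $h\le\lambda^2$.

**Step 1: the target.** Take a breadth-first tree from $v$ in the subgraph of levels at most $k$. Keep only the paths to the $n$ given nodes, which we call leaves. This tree has $N'\le(r+1)n$ nodes. All other coordinates will be independent standard Gaussians. The sampler then factorizes, so we ignore them.

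Let $n_j$ count the leaves descending from $j$, including $j$ itself if it is a leaf. Define a symmetric matrix $A$ by $A_{ij}=\sqrt{n_j/n_i}$ when $j$ is a child of $i$, with zeros off the tree edges. The blocks of $A$ between consecutive depths have norm one. So $\|A\|$ is at most the norm of the path on $r+1$ vertices, which is $2\cos(\pi/(r+2))$. Hence
$$\Lambda=\tfrac{\kappa+1}2I-\tfrac{\kappa-1}4A$$
has spectrum in $[1+\lambda,\kappa-\lambda]$.

On the orthonormal vectors $\sum_{\operatorname{depth}(j)=i}\sqrt{n_j/n}\,\mathbf 1_j$, $0\le i\le r$, the matrix $A$ acts exactly as the adjacency matrix of that path. For a leaf $j$ and $0\le z\le1/r$, this gives
$$(\Lambda+zI)^{-1}_{vj}=\frac{4}{(\kappa-1)\sqrt n}\,\frac{\sinh\theta}{\sinh((r+2)\theta)}\asymp\frac{q^r}{\sqrt n},\qquad\cosh\theta=\frac{\kappa+1+2z}{\kappa-1}.\tag{9}$$

Define
$$V(x)=\tfrac12x^\top\Lambda x-\lambda\sum_{j\text{ leaf}}\sin x_j-\langle b,x\rangle .$$
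We choose $b$ to make the mean zero. This is possible because the mean is the gradient of a strongly convex function of $b$. Assumption 3.1 then holds.

Let $\varphi(x)_j=-\cos x_j$ on leaves and $0$ elsewhere. Since $\mathbb E\nabla V=0$, we have $\nabla V=\Lambda x+\lambda(\varphi-\mathbb E\varphi)$.

**Step 2: the Gaussian reference.** A superscript $0$ refers to the target $\mathcal N(0,\Lambda^{-1})$. Put $Q=\Lambda+\Gamma$ and $J=\sigma^{-1}\Gamma^{1/2}Q^{-1}$. Then
$$H^0=(\alpha^2R\Lambda^{-1}R+\sigma^2I)^{-1},\qquad J=\alpha H^0R\Lambda^{-1}.$$
Differentiating in reverse time gives
$$\dot H^0=(H^0)^2-H^0,\qquad\dot J=(H^0-\tfrac12I)J,\qquad\tfrac{d}{d\tau}Q^{-1}=-J^\top J.\tag{10}$$

The matrix $Q$ is positive definite with nonpositive off-diagonal entries. So $Q^{-1}$ is entrywise nonnegative and decreases entrywise as $\Gamma$ grows. In particular, $c_j:=(Q^{-1})_{vj}$ satisfies $0\le c_j\lesssim q^r/\sqrt n$ on leaves, by (9).

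Let $\Pi$ project onto the leaves. Put $g=\gamma e^{k+1}$ and $\omega=\sqrt g/(1+g)$. All tree nodes have $\Gamma_j\le g$, and leaves have $\Gamma_j\ge g/e$. Using $Q\succeq I+\Gamma$, $\sigma^{-2}\le1+g$ and $\sigma^{-2}dt=-dg/g$, we get
$$\|J\Pi\|\lesssim\omega/\sigma\le1,\qquad\int_0^\infty\omega\,\sigma^{-2}\,dt\lesssim1,\qquad\omega_T\lesssim h.\tag{11}$$

The gradient of the posterior potential has $\pi$-mean zero. Thus $m=J^\top y-\lambda Q^{-1}(\pi(\varphi)-\mathbb E\varphi)$, and
$$s-s^0=-\lambda J\Pi\,(\pi(\varphi)-\mathbb E\varphi),\qquad H-H^0=\lambda J\Pi\operatorname{Cov}_\pi(\varphi,\sigma^{-1}\Gamma^{1/2}X).\tag{12}$$
The last covariance has norm at most $1$ by (1). Hence $|s-s^0|\lesssim\lambda\sqrt n$ and $\|H-H^0\|\lesssim\lambda$.

For the test function $x_v$, the function $u_t$ in (5) is
$$u_t(y)=\langle J\mathbf 1_v,y\rangle-\lambda U_t(y)+\text{const}_t,\qquad U_t=\pi(f),\quad f=-\sum_{j\text{ leaf}}c_j\cos x_j.\tag{13}$$
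Steps 3–5 compute the contribution of $U$. Step 6 shows that the linear part is negligible.

**Step 3: derivatives of $U$.** Both $|\nabla f|$ and $\|\nabla^2f\|_F$ are $O(q^r)$. In these norms, $\nabla f$ and $\nabla^2f$ are $O(q^r/\sqrt n)$-Lipschitz.

In this step, bars denote centering under $\pi$. Integration by parts reads $\pi(\nabla p)=\pi(p\,(Q\bar X+\lambda\bar\varphi))$. Taking $p=\bar f$, $p=\bar f\bar X_i$ and $p=\partial_if$ gives
$$\nabla U=J\big[\pi(\nabla f)-\lambda\pi(\bar f\bar\varphi)\big],$$
$$\nabla^2U=J\big[\pi(\nabla^2f)-\lambda\pi(\nabla f\,\bar\varphi^\top)\big]J^\top-\lambda\sigma^{-1}J\,\pi\big(\bar f\,\bar\varphi\,(\Gamma^{1/2}\bar X)^\top\big).$$

Each of the three moments multiplied by $\lambda$ has Euclidean or Frobenius norm $O(q^r)$. For the first two, use $\operatorname{Var}_\pi f\lesssim q^{2r}$ and $\operatorname{Cov}_\pi\varphi\preceq I$. For the third, (1) gives $\operatorname{Var}_\pi(\bar\varphi^\top\Xi\,\Gamma^{1/2}\bar X)\le4\|\Xi\|_F^2$ for every matrix $\Xi$, and Cauchy–Schwarz applies.

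The potentials of $\pi$ and $\pi^0$ are 1-strongly convex, and their gradients differ by at most $2\lambda\sqrt n$. Coupling their Langevin diffusions bounds their Wasserstein distance by $2\lambda\sqrt n$. With $U^0=\pi^0(f)$, it follows from (11) that, pointwise,
$$|\nabla U-\nabla U^0|+\|\nabla^2U-\nabla^2U^0\|_F\lesssim\lambda q^r\omega/\sigma^2,\qquad|\nabla U^0|+\|\nabla^2U^0\|_F\lesssim q^r\omega/\sigma^2.\tag{14}$$
Moreover, $\nabla U^0$ and $\nabla^2U^0$ are functions of $\Pi J^\top y$ with Lipschitz constant $O(q^rn^{-1/2}\omega/\sigma^2)$.

**Step 4: replacing the sampler by a Gaussian process.** Let $Z^0$ solve the exact reverse SDE of the Gaussian target, driven by the same Brownian motion as $Z$. As in (4), start it with $\|Z_T-Z^0_T\|_2\lesssim h$. The difference $E=Z-Z^0$ solves
$$\dot E=(\tfrac12I-H^0)E+\eta,\qquad\eta=\zeta+(s-s^0)(Z).$$
Lemma A.4 with $a=I$ gives $\|\eta\|_2\lesssim\lambda\sqrt{N'}$. By (10),
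$$\tfrac d{d\tau}(J^\top E)=J^\top\eta,\qquad\tfrac d{d\tau}(H^0E)=-\tfrac12H^0E+H^0\eta .$$
Together with (11), these give
$$\|\Pi J^\top E\|_2+\|S+H^0Z^0\|_2\lesssim\lambda\sqrt{N'}.$$

We now make three substitutions in (6).

- By Lemma A.4, $\bar\zeta=-\frac\tau2H^0Z^0+O(h\lambda\sqrt{N'})$ in $L^2$. The main term has size $O(h\sqrt{N'})$.
- In Frobenius norm, $(e^\tau-1)\bar H=\tau H^0+O(h\lambda\sqrt{N'})$. The main term again has size $O(h\sqrt{N'})$.
- By Step 3, replacing the derivatives of $U$ at $Z$ by those of $U^0$ at $Z^0$ changes them by $O(\lambda q^r\sqrt{N'/n}\,\omega/\sigma^2)$ in $L^2$.

Gaussian integration by parts gives $\mathbb E\langle\nabla U^0(Z^0),H^0Z^0\rangle=\mathbb E\operatorname{tr}\nabla^2U^0(Z^0)$. Therefore
$$\mathbb E\langle\nabla U(Z),\zeta\rangle=\tau\,\Phi(t)+O\big(r\lambda h\,q^r\sqrt n\;\omega/\sigma^2\big),\qquad\Phi=\big\langle\mathbb E\nabla^2U^0(Z^0),\,H^0-\tfrac12I\big\rangle.\tag{15}$$

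**Step 5: the main term is positive.** Averaging $\pi^0$ over $Z^0$ gives $\mathcal N(0,\Lambda^{-1})$. Under this law, $p_j:=\mathbb E\cos X_j=e^{-(\Lambda^{-1})_{jj}/2}\in[e^{-1/2},1]$. By (10),
$$\Phi=\sum_{j\text{ leaf}}p_jc_j\big(J^\top(H^0-\tfrac12I)J\big)_{jj}=\frac12\sum_{j\text{ leaf}}p_jc_j\,\frac d{d\tau}|J\mathbf 1_j|^2 .$$

Each $c_j$ is monotone in time, so (10) and (11) give $\int|\dot\Phi|\,dt\lesssim q^r\sqrt n$. Since $\tau$ averages to $h/2$ on each step,
$$\int_0^T\tau\Phi\,dt=\frac h2\int_0^T\Phi\,dt+O(h^2q^r\sqrt n).$$

The function $\Phi$ can change sign, so we integrate by parts. The boundary term at $t=0$ vanishes because $c_j\to0$. The term at $t=T$ is small by (11). Using $\dot c_j=-(J^\top J)_{vj}$,
$$\int_0^T\Phi\,dt=\frac12\sum_{j\text{ leaf}}p_j\int_0^T|J\mathbf 1_j|^2\,(J^\top J)_{vj}\,dt+O(h^2q^r\sqrt n).$$

All entries of $J$ are nonnegative, so each integrand is at least $J_{jj}^3J_{jv}\ge0$. The times with $g\in[1/(2r),1/r]$ lie in $[0,T]$, and the integral of $\sigma^{-2}$ over them is $\log2$. At these times, (9) and entrywise monotonicity give
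$$J_{jj}\gtrsim\frac1{\sigma\sqrt r},\qquad J_{jv}\gtrsim\frac{q^r}{\sigma\sqrt{rn}} .$$
Hence $\int_0^T\Phi\,dt\gtrsim r^{-2}q^r\sqrt n$. By (11) and (15),
$$\int_0^T\mathbb E\langle\nabla U(Z),\zeta\rangle\,dt\ge hq^r\sqrt n\,(cr^{-2}-Cr\lambda).\tag{16}$$

**Step 6: the linear part is small.** Apply Lemma A.1 to $\Lambda$, with the depths as labels and $\delta=1/r$. It gives $\operatorname{sym}(DQD^{-1})\succeq\delta I+\Gamma$, and so
$$\|(\delta I+\Gamma)^{1/2}D^{\pm1}Q^{-1}D^{\mp1}(\delta I+\Gamma)^{1/2}\|\le1 .$$
We have $D_v=1$ and $D_j=q^{r-1}$ on leaves. It follows that
$$|D^{-1}J\mathbf 1_v|\le\sqrt r,\qquad\|DJ\Pi\|\lesssim rq^r\omega/\sigma,\qquad\|DH^0D^{-1}\|\lesssim1.\tag{17}$$
For the last bound, use (2) when $t\ge1$. When $t\le1$, use $H^0=\alpha^{-2}R^{-1}(\Lambda-\Lambda Q^{-1}\Lambda)R^{-1}$.

Let $\mu=\mathbb ES$, so that $\mathbb E\zeta_t=\mu_{t^+}-\mu_t$. By (7),
$$\dot\mu=-\mu/2-H^0\,\mathbb E\zeta-\mathbb E[(H-H^0)\zeta].$$
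Define
$$I_1=\int_0^T|D\,\mathbb E\zeta|\,dt,\qquad I_2=|D\mu_T|+\int_0^T\big|D\,\mathbb E[(H-H^0)\zeta]\big|\,dt .$$
We have $\mathbb Es^0_T(Z_T)=0$ and $\|\zeta\|_2\lesssim\sqrt{hN'}$. So (11), (12) and (17) give $I_2\lesssim\lambda rq^r\sqrt{hN'}$.

Solving the equation for $\mu$ gives $\int|D\mu|\,dt\lesssim I_1+I_2$. Hence
$$I_1\le h\int_0^T|D\dot\mu|\,dt\lesssim h(I_1+I_2),$$
and so $I_1\lesssim hI_2$. Using $\sqrt h\le\lambda$, we conclude that
$$\int_0^T|\langle J\mathbf 1_v,\mathbb E\zeta\rangle|\,dt\le\sqrt r\,I_1\lesssim r^2\lambda^2h\,q^r\sqrt n.\tag{18}$$

**Conclusion.** The linear part of $u_T$ has mean zero under both $Z_T$ and $Y_T$. By (4), (11) and (14), the initial term in (5) is therefore $O(\lambda q^rh^2)$. Combining (5), (13), (16) and (18),
$$\mathbb EX_v-\mathbb E\widehat X_v\ge\lambda h\,q^r\sqrt n\,(cr^{-2}-Cr^2\lambda).$$
For small $c_1$, this is at least a constant times $r^{-6}hq^r\sqrt n$. ∎

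### B.3 Proof of Theorem 4.3

**Lower bounds.** Fix $R$, and let $h$ be admissible in the definition of $M_R$. Let $K$ be the number of levels. Then $K\le1+2\log R_{\max}\le T$.

Order the nodes by scale. Then $d_{\ell_j}(v,j)\le w_\prec(v,j)$, so some $v$ has
$$\sum_{j\ne v}q^{2d_{\ell_j}(v,j)}\ge\mathcal W-1 .$$
Since $G$ has an edge, $\mathcal W-1\ge q^2$, and so $\mathcal W-1\gtrsim\mathcal W$. Distances above $r_N$ contribute at most $Nq^{2r_N+2}\le q^2/N$. By pigeonhole, there are a level $k$ and a distance $1\le r\le r_N$ whose number $n$ of nodes satisfies $q^{2r}n\gtrsim\mathcal W/(Kr_N)$.

Apply Theorem 4.2 with step size $h'=cr_N^{-8}h\le h$. It gives
$$\varepsilon\gtrsim r_N^{-15}\,h\sqrt{\mathcal W/K}.$$
Therefore $T/h\ge K/h\gtrsim r_N^{-15}\sqrt{\mathcal W}/\varepsilon$. For $R=I$ there is one level, and the same argument applies with $\mathcal C(G)$ in place of $\mathcal W$.

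**Upper bounds.** Suppose $R$ is as in Theorem 4.1 and $\log R_{\max}=O(\log^2N)$. That theorem then gives
$$M_R=\widetilde O\big(\max_v\sqrt{\mathcal C_R(v)}/\varepsilon\big).\tag{19}$$
Taking $R=I$ proves the bounds involving $\mathcal C(G)$.

For the bound involving $\mathcal W$, giving each node its own scale would make $T$ too large. We instead compress an optimal order $\prec$ into logarithmically many levels. Write $w=w_\prec$ and define, recursively along the order,
$$p(i)=1+\frac1{2\mathcal W}\sum_{j\prec i}q^{2w(j,i)}p(j).$$
Summing over $i$ gives $\sum_ip(i)\le N+\frac12\sum_jp(j)$. Hence $1\le p(i)\le2N$. Set $R_i=N^{4\lfloor\log_2p(i)\rfloor}$.

Fix $v$. Consider a node $j$ of level $k$ with $d_k(v,j)<\infty$, and let $i$ be the $\prec$-largest node on a path realizing this distance. Then
$$d_k(v,j)\ge w(v,i)+w(j,i).$$
Also $p(j)>p(i)/2$, because $i$ has level at most $k$. For fixed $i$, the definition of $p(i)$ gives
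$$\sum_{j\preceq i:\ p(j)>p(i)/2}q^{2w(j,i)}\le1+4\mathcal W .$$
Multiplying by $q^{2w(v,i)}$ and summing over $i$ yields $\mathcal C_R(v)\le\mathcal W(1+4\mathcal W)$. Now apply (19). ∎

## Appendix C. Additional Results

### C.1 Proof of Corollary 5.1

**Hubs.** We always have $q^2\Delta\le\mathcal C(G)\le N$. This gives the entries without rescaling in the first three rows.

**Excluded minors.** By [18], a graph with no $K_t$ minor, $t\ge4$, has an order such that, for all $v$ and $r$,
$$\#\{j:w_\prec(v,j)\le r\}\le\binom{r+t-2}{t-2}(t-3)(2r+1).$$
The order constructed there does not depend on $r$. Summing against $q^{2r}$ gives $\mathcal W=O_{t,\kappa}(1)$. This includes stars.

**Treewidth.** A graph of treewidth $w$ has a set of at most $w+1$ nodes whose removal leaves components of at most half the size. Give this set the top level and recurse on the components. This uses $O(\log N)$ levels and gives $\mathcal C_R(v)\le w+1$. Apply (19).

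**Random regular graphs.** Put $b=\Delta-1$. For the upper bound,
$$\mathcal C(G)\le1+\sum_{r\ge1}q^{2r}\min\{N,\Delta b^{r-1}\}\le N^{2\nu+o(1)}.$$

For the lower bound, fix any order and put $r=\lfloor\log_bN\rfloor$. Call a non-backtracking walk of length $r$ *good* if its first node is its largest.

In a uniform non-backtracking walk of length $2r$, each length-$r$ subwalk is uniform in either direction. The largest node of the walk starts a good subwalk: forward if its position is at most $r$, and backward otherwise. A union bound over positions shows that at least a fraction $1/(2r+1)$ of the $N\Delta b^{r-1}$ walks are good. So there are $N^{2-o(1)}$ good walks.

Let $A_r(i,j)$ count non-backtracking walks of length $r$ from $i$ to $j$. Then
$$A_r=b^{r/2}\,(\mathsf U_r-b^{-1}\mathsf U_{r-2})\big(A_1/(2\sqrt b)\big),$$
where $\mathsf U_r$ is the Chebyshev polynomial of the second kind. By Friedman's theorem [19], with probability $1-o(1)$ all eigenvalues of $A_1$ other than the top one have modulus at most $2\sqrt b+o(1)$. On that range the Chebyshev factor is $e^{o(r)}$. Hence $\|A_r\|_F^2\le N^{2+o(1)}$.

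By Cauchy–Schwarz, the good walks join $N^{2-o(1)}$ distinct pairs. So some $v$ has $w_\prec(v,j)\le r$ for $N^{1-o(1)}$ nodes $j$. Thus
$$\mathcal W\ge\max\{1,\,q^{2r}N^{1-o(1)}\}\ge N^{2\nu-o(1)},$$
and Theorem 4.3 gives both entries.

**Joint generation.** The graph $G^{\rm joint}$ has diameter at most $3$, so $\mathcal C\asymp N^2+NF$. In any order, the smallest node of the feature clique shows that $\mathcal W\ge q^2NF$.

For the matching upper bound, give the edge weights scale $1$ and the features scale $(N^2+NF)^4$. The edge weights form an independent set, so $\mathcal C_R(v)\le NF$ for every $v$. Apply (19). ∎

### C.2 Proof of Corollary 5.2

Let $v$ be a feature coordinate. At least $(N-1)^2$ edge weights lie at distance $2$ from it. Theorem 4.2 therefore gives a target with $|\mathbb E\widehat X_v-\mathbb EX_v|\gtrsim Nh$.

For $R=I$, (2) gives $I\preceq H\preceq\kappa I$. Each step of the sampler is then a contraction with factor at most $1-h/2$, followed by noise of variance $O(h)$. So $\widehat X_v$ is an $O(1)$-Lipschitz function of standard Gaussians, and
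$$\log\mathbb Ee^{z(\widehat X_v-\mathbb E\widehat X_v)}\le Cz^2\qquad\text{for all real }z.$$
The variational formula for relative entropy gives
$$\mathrm{KL}(X_v\,\|\,\widehat X_v)\ge\sup_z\big\{z(\mathbb EX_v-\mathbb E\widehat X_v)-Cz^2\big\}\gtrsim N^2h^2 .$$
By data processing, the same bound holds for the full feature matrix. ∎
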